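\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\1}{\mathbf 1}
\newcommand{\Add}{\mathcal A}
\newcommand{\pr}{\operatorname{pr}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Why Are Transport Comparisons of SAEs Asymptotically Normal?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suvorikova, Latypov, Trukhan, and Dorn compare sparse autoencoders (SAEs)
through an entropic transport plan whose cost and marginals are estimated from
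one document sample. Their main result is a joint central limit theorem for
transported fractions and transport costs, with explicit influence functions
and valid confidence intervals. We give a simpler proof under the same
assumptions. One orthogonal projection defines a candidate for the perturbed
plan, and one chain of inequalities shows that its error is quadratic. This
proves differentiability and computes the derivative at once, without the
implicit function theorem, a Jacobian of the optimality conditions, or a prior
continuity argument. We also give a short proof of the accompanying bootstrap
theorem.
\end{abstract}

\section{Introduction}\label{sec:intro}

\citet{suvorikova2026} compare two SAEs by transporting the activation energy
of one dictionary onto that of the other. The resulting entropic plan gives a
cost for the pair of dictionaries and a transported fraction for any two groups
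of latents. Their Theorems~1 and~2 show that the estimates of these quantities
are asymptotically normal, with a covariance that can be estimated
consistently.

The estimates are functions of a sample mean, so the substance of the result is
that the plan is continuously differentiable in its cost and both marginals.
The usual proof writes the optimality conditions as a nonlinear system, removes
a redundant constraint, shows that the Jacobian is invertible, and applies the
implicit function theorem. Implicit differentiation then gives the influence
functions.

We write down the first-order approximation and check it directly. Let $P$ and
$P'$ be the plans before and after a perturbation. A projection gives a matrix
$z$ such that $Q=P\odot(1+z)$ has exactly the marginals of $P'$, while
$\log P'-\log P-z$ is a row term plus a column term. Matrices of the latter
form are orthogonal to $P'-Q$. Hence, for small $z$,
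\[
\|P'-Q\|^2\le\langle P'-Q,\log P'-\log Q\rangle
=\langle P'-Q,\,z-\log(1+z)\rangle\le\|P'-Q\|\,\|z\|^2 .
\]
This line takes the place of the implicit function theorem.

\paragraph{Our contributions.}
\begin{itemize}
\item \textbf{An elementary linearization of the plan.}
A projection, Cauchy--Schwarz, and two scalar inequalities for the logarithm
give smoothness, the derivative, and an explicit remainder
(Section~\ref{sec:plan}).
\item \textbf{One proof for fractions and costs.}
Both limit theorems of \citet{suvorikova2026}, including their influence
functions and intervals, follow from a single derivative formula
(Section~\ref{sec:inf}).
\item \textbf{A short bootstrap argument.}
One moment bound gives their bootstrap theorem, in almost-sure form, without
truncation or subsequences (Appendix~\ref{app:boot}).
\end{itemize}
No result on optimal transport is assumed. From probability we use the strong
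law, the multivariate central limit theorem (CLT), Chebyshev's inequality,
Slutsky's theorem, the continuous mapping theorem, and L\'evy's continuity
theorem.

\subsection{Related Work}\label{sec:related}

\paragraph{Sensitivity of entropic plans.}
\citet{luise2018} apply the implicit function theorem to the dual problem.
\citet{klatt2020} apply it to the primal optimality conditions and deduce a CLT
and bootstrap consistency; \citet{suvorikova2026} follow this route with an
estimated cost. The same theorem underlies recent treatments of cost
perturbations \citep{dong2026,he2026} and of general ground spaces
\citep{arenas2026}. \citet{geenens2024} differentiate divergence projections
onto a fixed set, using continuity of the projection and an invertible Hessian.
\citet{gonzalez2025} treat more general regularizers by $Z$-estimation of the
potentials. The derivative formula below is therefore known, and
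\citet{suvorikova2026} already evaluate it with the projection that we use.
\emph{Here that projection also proves that the derivative exists.}

\paragraph{Linear adjustments and monotonicity.}
For a fixed cost, $Q$ is the least-squares adjustment of a table to new
marginals studied by \citet{deming1940}. \citet{deville1992} show that linear
and multiplicative adjustments of survey weights are asymptotically equivalent.
Bounding an error by a residual through strong monotonicity is standard for
variational inequalities \citep{dafermos1988}, and the cost-perturbation bound
of \citet[Theorem~3]{suvorikova2026} rests on the same convexity of entropy.
\citet{hjort1993} avoid separate consistency proofs by comparing a convex
problem with its quadratic approximation. \emph{Our step is to apply
monotonicity to an exactly feasible linearization, which handles the cost and
both marginals together.}

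\paragraph{Limit theorems for sample means.}
The passage from smoothness to the CLT is the ordinary delta method, as in
\citet{klatt2020} and \citet{suvorikova2026}. Almost-sure validity of the
bootstrap for a mean with finite variance is due to \citet{bickel1981} and
\citet{singh1981}. \emph{We include a standard Lyapunov-type proof of this fact
and claim no novelty for it.}

\section{Linearizing the Transport Plan}\label{sec:plan}

This section is deterministic. Its proofs are in Appendix~\ref{app:plan}.

\subsection{Plans and Additive Matrices}

On $\R^{m\times n}$, write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the
Euclidean inner product and norm. The product $\odot$, quotients, logarithms,
and sums with a scalar act entrywise. Fix $\varepsilon>0$. For strictly
positive probability vectors $a\in\R^m$, $b\in\R^n$ and a cost
$c\in\R^{m\times n}$, the \emph{plan} is
\begin{equation}\label{eq:plan}
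P:=\argmin_{M\in\Pi(a,b)}\;\langle c,M\rangle+\varepsilon\KL(M\|a\otimes b),
\end{equation}
where $\Pi(a,b)=\{M\ge0:M\1=a,\ M^\top\1=b\}$.

\begin{definition}[Additive matrices]
Let $\Add$ be the linear space of matrices
$(\lambda\oplus\mu)_{jk}=\lambda_j+\mu_k$. For a matrix $P$ with positive
entries, $\pr_P$ is the orthogonal projection onto $\Add$ in the inner product
$\langle f,g\rangle_P:=\sum_{jk}P_{jk}f_{jk}g_{jk}$.
\end{definition}

Because
\begin{equation}\label{eq:orth}
\langle\lambda\oplus\mu,M\rangle=\lambda^\top M\1+\mu^\top M^\top\1,
\end{equation}
two matrices have the same marginals exactly when their difference is
orthogonal to $\Add$ in the Euclidean inner product. We need only one classical
fact about \eqref{eq:plan} \citep[see][]{csiszar1975}.

\begin{lemma}[Gibbs condition]\label{lem:gibbs}
The plan exists, is unique, has positive entries, and satisfies
$\log P+c/\varepsilon\in\Add$.
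\end{lemma}

\subsection{The Linearized Plan and Its Error}

\begin{proposition}[Quadratic error of the linearized plan]\label{prop:lin}
Let $P$ and $P'$ be the plans for $(a,b,c)$ and $(a',b',c')$. Put
\begin{equation}\label{eq:z}
R:=a'\otimes b'-a\otimes b,\qquad
\gamma:=(c'-c)/\varepsilon,\qquad
z:=\pr_P(R/P+\gamma)-\gamma .
\end{equation}
If $\|z\|\le1/2$, then
\[
\|P'-P-P\odot z\|\le\|z\|^2 .
\]
\end{proposition}

The matrix $z$ is linear in $(R,\gamma)$ and does not involve $P'$, so the
derivative can be read off.

\begin{corollary}[Smoothness and derivative]\label{cor:smooth}
Let $(a,b,c)$, as in \eqref{eq:plan}, depend smoothly on a parameter in an open
subset of $\R^d$. Then so does $P$. For any matrix $g$, write
$g=\lambda\oplus\mu+g^\perp$ with $\lambda\oplus\mu=\pr_Pg$. Then
\begin{equation}\label{eq:derivative}
\langle g,dP\rangle
=\lambda^\top da+\mu^\top db-\varepsilon^{-1}\langle P\odot g^\perp,dc\rangle .
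\end{equation}
\end{corollary}

\section{Statistical Inference for Fractions and Costs}\label{sec:inf}

We recall the setting of \citet{suvorikova2026} and state their two limit
theorems as one. All probabilities are conditional on the trained SAEs and on
any independent data used to select latents or index sets.

\subsection{Document Moments and Assumptions}

Fix finitely many SAEs, all evaluated at the same $L_X$ positions of a random
document $X$. For a pair with activations $h^{(1)}_j,h^{(2)}_k\ge0$, the
energies and cross-moments of the document are
\begin{gather*}
U_j=L_X^{-1}\sum_t h^{(1)}_j(X,t)^2,\qquad
V_k=L_X^{-1}\sum_t h^{(2)}_k(X,t)^2,\\
W_{jk}=L_X^{-1}\sum_t h^{(1)}_j(X,t)\,h^{(2)}_k(X,t).
\end{gather*}
Let $Y(X)\in\R^d$ list the energies of all SAEs and the cross-moments of all
pairs. Let $\Theta\subset\R^d$ be the open set on which every energy coordinate
is positive. At a point of $\Theta$, write $(u,v,w)$ for the coordinates
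corresponding to $(U,V,W)$, put $E_A=\sum_ju_j$ and $E_B=\sum_kv_k$, and define
\begin{equation}\label{eq:abc}
a=\frac u{E_A},\qquad b=\frac v{E_B},\qquad
s_{jk}=\frac{w_{jk}}{\sqrt{u_jv_k}},\qquad c=2(1-s).
\end{equation}
This is the activation cost. For decoder costs, $c$ is instead a fixed matrix.

\begin{definition}[Reported quantities]
The plan $P$ of a pair determines its \emph{transport cost} and, for nonempty
index sets $I,J$, a \emph{transported fraction}:
\[
D_\varepsilon=\langle c,P\rangle,\qquad
\theta_{I,J}=\frac{\sum_{j\in I,\,k\in J}P_{jk}}{a(I)},\qquad
a(I)=\sum_{j\in I}\sum_kP_{jk}.
\]
Let $H:\Theta\to\R^K$ be any finite list of costs, fractions, plan entries, or
linear combinations of these, taken from any of the pairs.
\end{definition}

\begin{assumption}[Sampling]\label{ass:sampling}
The documents $X_1,X_2,\dots$ are i.i.d., $\E\|Y\|^2<\infty$, and
$\vartheta:=\E Y\in\Theta$. The dictionaries, $\varepsilon$, and $H$ do not
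vary with the sample size $N$.
\end{assumption}

Put $Y_i=Y(X_i)$, $\hat\vartheta=N^{-1}\sum_{i\le N}Y_i$, and
$\hat H=H(\hat\vartheta)$. Define
\begin{align*}
\psi(X)&=DH(\vartheta)(Y(X)-\vartheta),&
\Sigma&=\E[\psi\psi^\top],\\
\hat\psi_i&=DH(\hat\vartheta)(Y_i-\hat\vartheta),&
\hat\Sigma&=(N-1)^{-1}\textstyle\sum_i\hat\psi_i\hat\psi_i^\top .
\end{align*}
The $\hat\psi_i$ sum to zero, so $\hat\Sigma$ is their sample covariance. If an
estimated energy or a denominator is zero, the affected statistics receive
arbitrary fixed values. This choice does not affect any limit below.

\subsection{Joint Limit Theorem and Confidence Intervals}

\begin{theorem}[Joint inference for fractions and costs]\label{thm:main}
The map $H$ is smooth on $\Theta$. Under Assumption~\ref{ass:sampling},
$\E\psi=0$ and the following hold.
\begin{itemize}
\item \emph{(Limit law.)} With $\Sigma$ possibly singular,
\[
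\hat H-H(\vartheta)=N^{-1}\sum_i\psi(X_i)+o_p(N^{-1/2}),\qquad
\sqrt N\big(\hat H-H(\vartheta)\big)\Rightarrow\mathcal N_K(0,\Sigma).
\]
\item \emph{(Covariance.)} $\hat\Sigma\to\Sigma$ almost surely.
\item \emph{(Pointwise intervals.)} For $\ell\in\R^K$ with
$\ell^\top\Sigma\ell>0$,
\[
\frac{\ell^\top(\hat H-H(\vartheta))}{\sqrt{\ell^\top\hat\Sigma\ell/N}}
\Rightarrow\mathcal N(0,1).
\]
If $q$ is the standard normal quantile of order $1-\alpha/2$, the interval
$\ell^\top\hat H\pm q(\ell^\top\hat\Sigma\ell/N)^{1/2}$ covers
$\ell^\top H(\vartheta)$ with probability tending to $1-\alpha$.
\item \emph{(Simultaneous intervals.)} For $F$ such vectors $\ell$ and the
quantile of order $1-\alpha/(2F)$, the joint coverage has $\liminf$ at least
$1-\alpha$.
\end{itemize}
Intervals for fractions may be intersected with $[0,1]$.
\end{theorem}

Taking $H$ to be a list of fractions gives Theorem~1 of
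\citet{suvorikova2026}. Taking it to be the vector of all pairwise costs gives
their Theorem~2. The proof is in Appendix~\ref{app:clt}.

\paragraph{Influence functions.}
A cost, fraction, or plan entry is an explicit smooth function $\varphi(P,c)$.
Decompose $g=\nabla_P\varphi$ as in Corollary~\ref{cor:smooth}, and put
$G=\nabla_c\varphi-\varepsilon^{-1}P\odot g^\perp$. The influence function of
$\varphi$ is
\begin{equation}\label{eq:influence}
\begin{split}
\psi_\varphi(X)={}&\sum_j\frac{\lambda_j-\lambda^\top a}{E_A}\,U_j
+\sum_k\frac{\mu_k-\mu^\top b}{E_B}\,V_k\\
&+\sum_{jk}G_{jk}\left\{s_{jk}\Big(\frac{U_j}{u_j}+\frac{V_k}{v_k}\Big)
-\frac{2W_{jk}}{\sqrt{u_jv_k}}\right\},
\end{split}
\end{equation}
with coefficients evaluated at $\vartheta$ and the last sum omitted for decoder
costs. For a fraction, $g_{jk}=\1_I(j)(\1_J(k)-\theta_{I,J})/a(I)$ and
$\nabla_c\varphi=0$. For a cost, $g=c$ and $\nabla_c\varphi=P$. These two
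substitutions give the formulas of \citet[Appendix~C.1]{suvorikova2026}.

\paragraph{Resampling.}
The limit law can also be estimated by resampling documents or by Gaussian
multipliers. Appendix~\ref{app:boot} proves this and derives simultaneous bands
and a confidence radius for the whole plan.

\section{Discussion}\label{sec:discussion}

The implicit function theorem constructs a local solution, shows that it is
continuous, and then shows that it is differentiable. For entropic transport
the first two steps are unnecessary. The plan exists by compactness, and the
logarithm has slope at least one on all of $(0,1]$. We can therefore compare
$P'$ with its linear approximation without first knowing that $P'$ is close to
$P$.

Working in the space $\Add$ also removes the bookkeeping caused by the
redundant marginal constraint. The potentials are never normalized or
differentiated, and no rank or kernel is computed. The smoothness lemma and the
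two derivative calculations of \citet{suvorikova2026} all reduce to
Proposition~\ref{prop:lin} and its corollary.

The scope of the theorem is unchanged. Although Proposition~\ref{prop:lin} has
constant one, the matrix $z$ can be large when $\varepsilon$ or some entries of
$P$ are small. We make no claim for vanishing regularization or growing
dictionaries.

\appendix

\section{The Linearized Plan (Section~\ref{sec:plan})}\label{app:plan}

\paragraph{Proof of Lemma~\ref{lem:gibbs}.}
This is the standard argument. On the nonempty compact convex set $\Pi(a,b)$,
the objective equals $\langle c+\varepsilon\log M,M\rangle$ plus a constant,
with $0\log0=0$. It is continuous and strictly convex, so it has a unique
minimizer $P$. If the zero cells of $P$ had mass $\kappa>0$ under $a\otimes b$,
moving to $(1-t)P+t\,a\otimes b$ would change the objective by
$\varepsilon\kappa\,t\log t+O(t)$, which is negative for small $t>0$. Thus
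$P>0$, and $P$ can be moved both ways in any direction orthogonal to $\Add$.
The gradient $c+\varepsilon\log P+\varepsilon$ therefore lies in
$\Add^{\perp\perp}=\Add$. Constant matrices are additive, so
$\log P+c/\varepsilon\in\Add$. \qed

\paragraph{Proof of Proposition~\ref{prop:lin}.}
Put $Q=P\odot(1+z)$, which is positive because $|z_{jk}|\le1/2$. For every
$f\in\Add$, the definition of the projection gives
\[
\langle f,Q-P\rangle=\langle f,z\rangle_P
=\langle f,R/P\rangle_P=\langle f,R\rangle .
\]
By \eqref{eq:orth}, $Q$ has marginals $(a',b')$. Hence $P'-Q$ is orthogonal to
$\Add$, and the entries of $P'$ and $Q$ lie in $(0,1]$. By
Lemma~\ref{lem:gibbs} and \eqref{eq:z},
\[
\log P'-\log P-z
=(\log P'+c'/\varepsilon)-(\log P+c/\varepsilon)-(z+\gamma)\in\Add .
\]
Since $\log Q=\log P+\log(1+z)$, it follows that
\[
\|P'-Q\|^2\le\langle P'-Q,\log P'-\log Q\rangle
=\langle P'-Q,\,z-\log(1+z)\rangle\le\|P'-Q\|\,\|z\|^2 .
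\]
The first inequality holds entry by entry because $\log$ has slope at least one
on $(0,1]$. The last uses Cauchy--Schwarz, the bound
$0\le t-\log(1+t)\le t^2$ for $|t|\le1/2$, and $\|z\odot z\|\le\|z\|^2$.
Therefore $\|P'-Q\|\le\|z\|^2$. \qed

\paragraph{Proof of Corollary~\ref{cor:smooth}.}
Fix a parameter value $x$ and let $x'\to x$. Then $z=O(\|x'-x\|)$, so
Proposition~\ref{prop:lin} shows that $P$ is differentiable at $x$, with
\[
dP=P\odot\Big\{\pr_P\Big(\frac{d(a\otimes b)}P+\frac{dc}\varepsilon\Big)
-\frac{dc}\varepsilon\Big\}.
\]
In particular, $P$ is continuous. The projection $\pr_P$ is smooth in $P>0$, by
Gram--Schmidt applied to a fixed basis of $\Add$. The right-hand side is thus a
smooth function of $(x,P)$. It follows that $P$ is $C^1$ and, by induction,
smooth. Finally, $\pr_P$ is self-adjoint for $\langle\cdot,\cdot\rangle_P$, so
\[
\langle g,dP\rangle
=\langle\pr_Pg,\,d(a\otimes b)\rangle-\varepsilon^{-1}\langle g^\perp,dc\rangle_P .
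\]
The marginals of $d(a\otimes b)$ are $da$ and $db$, and \eqref{eq:orth} gives
\eqref{eq:derivative}. \qed

\section{Statistical Inference (Section~\ref{sec:inf})}

\subsection{Limit Theorem and Influence Functions}\label{app:clt}

\paragraph{Proof of Theorem~\ref{thm:main}.}
The functions in \eqref{eq:abc} are smooth on $\Theta$, and $a(I)>0$ there.
Corollary~\ref{cor:smooth} therefore makes $H$ smooth.

Let $C=\Cov(Y)$ and let $\hat C$ be the sample covariance of the $Y_i$. By
linearity, $\E\psi=0$ and $\Sigma=DH(\vartheta)\,C\,DH(\vartheta)^\top$. The
strong law gives $\hat\vartheta\to\vartheta$ and $\hat C\to C$ almost surely.
Hence $\hat\vartheta\in\Theta$ eventually, and
\[
\hat\Sigma=DH(\hat\vartheta)\,\hat C\,DH(\hat\vartheta)^\top\to\Sigma .
\]
The CLT gives $\sqrt N(\hat\vartheta-\vartheta)\Rightarrow\mathcal N(0,C)$, so
differentiability yields
\[
\hat H-H(\vartheta)=DH(\vartheta)(\hat\vartheta-\vartheta)+o_p(N^{-1/2}).
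\]
This is the stated expansion, and it implies the Gaussian limit. Slutsky's
theorem gives the studentized limit and pointwise coverage. A union bound gives
simultaneous coverage. Since a true fraction lies in $[0,1]$, intersecting its
interval with $[0,1]$ leaves the coverage event unchanged. \qed

\paragraph{Derivation of \eqref{eq:influence}.}
The chain rule and \eqref{eq:derivative} give
$d\varphi=\lambda^\top da+\mu^\top db+\langle G,dc\rangle$. By \eqref{eq:abc},
\[
\lambda^\top da=\sum_j\frac{\lambda_j-\lambda^\top a}{E_A}\,du_j,\qquad
dc_{jk}=s_{jk}\Big(\frac{du_j}{u_j}+\frac{dv_k}{v_k}\Big)
-\frac{2\,dw_{jk}}{\sqrt{u_jv_k}},
\]
and similarly for $\mu^\top db$. For decoder costs, $dc=0$. Now evaluate in the
direction $Y-\vartheta$. The term $-\vartheta$ contributes nothing, because
$(a,b,c)$ is unchanged when $\vartheta$ is multiplied by a positive scalar.
\qed

\subsection{Document and Multiplier Bootstrap}\label{app:boot}

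This subsection is not needed for Theorem~\ref{thm:main}. Draw $N$ documents
uniformly with replacement from $X_1,\dots,X_N$, use this one resample for all
pairs, and mark the recomputed statistics with a star. With independent
standard normal variables $\xi_i$, independent of the data, put
\[
Z^*=\sqrt N(\hat H^*-\hat H),\qquad
Z^{\rm mult}=(N-1)^{-1/2}\sum_i\xi_i\hat\psi_i .
\]

\begin{theorem}[Bootstrap consistency]\label{thm:boot}
Under Assumption~\ref{ass:sampling}, for almost every document sequence, the
conditional laws of $Z^*$ and $Z^{\rm mult}$ converge weakly to
$\mathcal N_K(0,\Sigma)$, and $\hat\Sigma^*\to\Sigma$ in conditional
probability.
\end{theorem}

The bounded-Lipschitz distance metrizes weak convergence, so this implies the
in-probability statements of \citet[Theorem~5]{suvorikova2026}.

\begin{proof}
Fix a sequence along which the first and second sample moments of $Y$ converge
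to their expectations. The vector $Z^{\rm mult}$ has conditional law
$\mathcal N_K(0,\hat\Sigma)$, and $\hat\Sigma\to\Sigma$, which settles its
limit.

The averages of $\|Y_i\|^2$ converge, so $\|Y_N\|^2/N\to0$. Hence
$B_N:=\max_{i\le N}\|Y_i-\hat\vartheta\|=o(\sqrt N)$. The centered draws
$y_i=Y_i^*-\hat\vartheta$ are conditionally i.i.d., with mean zero and
covariance $C_N\to C$. Writing $\E^*$ for conditional expectation, we have
\[
\E^*\|y_1\|^{2+p}\le B_N^p\operatorname{tr}C_N=o(N^{p/2}),\qquad p=1,2 .
\]
The case $p=1$ and Taylor's formula give, for each $t\in\R^d$,
\[
\E^*\exp\big(\mathrm i\,t^\top y_1/\sqrt N\big)
=1-\frac{t^\top Ct}{2N}+o(1/N).
\]
Taking $N$th powers shows that
$\sqrt N(\hat\vartheta^*-\hat\vartheta)\Rightarrow\mathcal N(0,C)$. In
particular, $\hat\vartheta^*\to\vartheta\in\Theta$ in conditional probability.
The case $p=2$ shows that the entries of $N^{-1}\sum_iy_iy_i^\top$, a matrix
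with mean $C_N$, have variances tending to zero. Thus $\hat C^*\to C$, and
hence $\hat\Sigma^*\to\Sigma$, in conditional probability. Finally, since $H$
is $C^1$,
\[
H(x')-H(x)=DH(\vartheta)(x'-x)+o(\|x'-x\|)\qquad\text{as }x,x'\to\vartheta .
\]
Taking $(x,x')=(\hat\vartheta,\hat\vartheta^*)$ gives the limit of $Z^*$.
\end{proof}

\begin{corollary}[Simultaneous bands and plan radii]\label{cor:bands}
Under Assumption~\ref{ass:sampling}, suppose either that all $\Sigma_{rr}>0$
and $\hat\nu(x)=\max_r|x_r|/\hat\Sigma_{rr}^{1/2}$, or that $\Sigma\ne0$ and
$\hat\nu(x)=\|x\|_1$. For $\alpha\in(0,1)$, let $q^*$ be the conditional
$(1-\alpha)$-quantile of $\hat\nu(Z^*)$ or of $\hat\nu(Z^{\rm mult})$. Then
\[
\Pr\big\{\hat\nu\big(\hat H-H(\vartheta)\big)\le q^*/\sqrt N\big\}
\longrightarrow1-\alpha .
\]
\end{corollary}

\begin{proof}
Let $Z\sim\mathcal N_K(0,\Sigma)$, and let $\nu$ be the norm $\hat\nu$ with
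$\Sigma$ in place of $\hat\Sigma$. The variable $\nu(Z)$ is a maximum of
finitely many centered Gaussian variables, so it has no positive atom. It has
no atom at zero because $\Sigma\ne0$. For small $\eta>0$ we can therefore
choose $t_\pm$ with $\Pr\{\nu(Z)\le t_\pm\}=1-\alpha\pm\eta$. By
Theorem~\ref{thm:boot} and $\hat\Sigma\to\Sigma$, almost surely
$t_-\le q^*\le t_+$ for all large $N$. By Theorem~\ref{thm:main},
$\sqrt N\,\hat\nu(\hat H-H(\vartheta))\Rightarrow\nu(Z)$. Every limit point of
the coverage probability is thus within $\eta$ of $1-\alpha$. Let
$\eta\downarrow0$.
\end{proof}

\end{document}
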